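# On a stochastic algorithm for global optimization of a nonsmooth function on a torus

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the subgradient algorithm with Gaussian noise on the torus $T^d$. The objective is Lipschitz and semismooth, with a finiteness condition on its critical set; all Lipschitz subanalytic functions qualify. We prove that the algorithm concentrates on the global minima when the step and the noise intensity tend to zero, with no relation between them. We also find the exact exponential orders of the error probability and of the running time. Without semismoothness the statement is false.

## 1 Introduction

Let $F$ be a Lipschitz function on $T^d=R^d/Z^d$, normalized by $\min F=0$, and suppose that a subgradient $f(x)$ can be computed at every point. To minimize $F$, one may run the Markov chain

$$X_{n+1}=X_n-a f(X_n)+\sqrt{a\delta}\,W_n \pmod{Z^d},\qquad X_0=x, \tag{1.1}$$

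where the $W_n$ are independent standard Gaussian vectors, and the step $a$ and the temperature $\delta$ are small. The question is whether $X_n$ eventually avoids the set $F_\varepsilon=\{F\ge\varepsilon\}$ with high probability.

Veretennikov and Zhizhina (2004) gave a positive answer for $F\in C^2$ with finitely many critical components, provided $\delta\ge C|\ln a|^{-1}$. They also conjectured exponential bounds for the error. Their condition makes the step exponentially small in $1/\delta$. For functions with several wells, the same is true of the non-asymptotic bounds of Raginsky *et al.* (2017) and Naldi *et al.* (2026), which assume a Lipschitz gradient. Recursions with decreasing noise were studied for smooth $F$ by Kushner (1987) and by Gelfand and Mitter (1991).

The closest result with large steps known to us is that of Azizian *et al.* (2024). They find the exponential order of the stationary mass near each critical component when $F\in C^2$ and, in our notation, $\delta$ is proportional to $a$. For nonsmooth nonconvex $F$, Davis *et al.* (2020) and Bianchi *et al.* (2022) show that stochastic subgradient methods approach the critical set. Their results do not single out the global minima.

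In this paper the drift $f$ may be discontinuous, with convex and concave kinks of $F$ meeting along sets of any dimension. Under the assumptions of Section 3.1 we show that no relation between $a$ and $\delta$ is needed, and we prove the conjectured bounds with the best exponents. An example shows that the Lipschitz property cannot replace our regularity assumption.

## 2 The idea

The usual argument compares (1.1) with a diffusion. This is not available here. If $\delta$ is much smaller than $a$, the chain zigzags across a kink of $F$ with an amplitude of order $a$, which is much larger than the noise. We also make no use of a two-sided large deviation principle for trajectories, which is a delicate matter for a discontinuous drift.

Instead we take any limiting rate function $V$ of the stationary measures and identify it from two one-sided facts. First, raising $F$ by a given amount costs at least twice that amount. This follows from a chain rule along curves. Second, the chain can be pulled to a point $x$ from a nearby point at a cost, per unit length, of at most twice the steepest descent slope of $F$ at $x$. The pull is radial, so only the radial component of $f$ matters, and this is the component that semismoothness controls. If $V-2F$ were not constant, the two facts would give a level set of $V-2F$ that is crossed more often in one direction than in the other. Stationarity forbids this. Applying the same argument to the Green measure of a killed chain gives the finite time bounds.

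Several ingredients are borrowed. Exponential test functions are used as in Feng and Kurtz (2006). Identifying a limiting rate function by a balance of fluxes is an idea of Puhalskii (2020). The upper bound in step 3 below is of the kind proved by Dupuis *et al.* (1991). Comparison of functions through their slopes appears in Daniilidis and Salas (2022), and a chain rule related to step 2 appears in Ruszczyński (2020).

## 3 The setting of the problem

### 3.1 Assumptions

Functions on $T^d$ are identified with periodic functions on $R^d$. Let $L$ be a Lipschitz constant of $F$. The Clarke subdifferential $\partial F(x)$ is the convex hull of all limits of $\nabla F(x_j)$ with $x_j\to x$. It is nonempty, compact, convex and bounded by $L$, and its graph is closed. A point $x$ is *critical* if $0\in\partial F(x)$; local extrema are critical. In (1.1), $f$ is any Borel function with $f(x)\in\partial F(x)$.

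For a Lipschitz function $G$, define the descent slope

$$S_G(x)=\limsup_{y\to x}\frac{(G(x)-G(y))^+}{|x-y|}.$$

Put $K_0=\{S_F=0\}$. Let $\rho(x,y)$ be the infimum of $\int S_F(\gamma)|\dot\gamma|\,dt$ over Lipschitz curves from $x$ to $y$.

$(A_1)$ (Semismoothness.) For every $x$,
$$\sup_{v\in\partial F(y)}|F(y)-F(x)-\langle v,y-x\rangle|=o(|y-x|),\qquad y\to x .$$

$(A_2)$ $F$ has finitely many critical values, and $K_0$ is a finite union of sets on each of which $\rho\equiv0$.

Condition $(A_1)$ holds for $C^1$ functions and for functions that are locally differences of convex ones; see Mifflin (1977).

Both conditions hold if $F$ is Lipschitz and its restrictions to cubes are subanalytic or, more generally, definable in an o-minimal structure. Such functions are semismooth (Bolte *et al.*, 2009) and have finitely many critical values (Bolte *et al.*, 2007). Moreover, the definable set $K_0\cap[0,1]^d$ is a finite union of connected $C^1$ manifolds (van den Dries and Miller, 1996), and $\rho$ vanishes on each of them. For example, $F$ may be any function built from trigonometric polynomials by finitely many sums, products, maxima and minima.

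The proof of Veretennikov and Zhizhina rests on condition (**A**) of Freidlin and Wentzell (1991), section 6.2. For $F\in C^2$ that condition implies $(A_2)$. Indeed,

$$\tfrac12\int_0^T|\dot\gamma+f(\gamma)|^2dt\ \ge\ \int_0^T|f(\gamma)||\dot\gamma|\,dt+F(\gamma(T))-F(\gamma(0)).$$

So points equivalent in the sense of Freidlin and Wentzell have $\rho=0$, and hence equal values of $F$. Mere connectedness of the critical components is weaker when $d\ge3$, since a $C^2$ function need not be constant on them (Whitney, 1935). Theorem 1 does not cover such functions; see the remark at the end of this section.

### 3.2 Main result

For fixed $a$ and $\delta$, the transition density of (1.1) is bounded away from zero. Hence the chain has a unique stationary law $\pi=\pi_{a,\delta}$, and the law of $X_n$ converges to $\pi$ in total variation.

Let $\Phi(y)$ be the infimum of $\max F\circ\gamma$ over continuous paths $\gamma$ from $y$ to $\{F=0\}$. This function is Lipschitz. Put

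$$\Delta=\max_{y}\,(\Phi(y)-F(y)).$$

This is the critical depth of Hajek (1988).

**Theorem 1** *Assume $(A_1)$–$(A_2)$, and let $a\to0$ and $\delta\to0$ independently of each other.*

*(a) The measures $\pi_{a,\delta}$ satisfy the large deviation principle with speed $1/\delta$ and rate function $2F$. In particular, for $0<\varepsilon<\max F$ and all $x$,*

$$\delta\ln\lim_{n\to\infty}\mathbf P_x(X_n\in F_\varepsilon)\ \longrightarrow\ -2\varepsilon .$$

*(b) For every $\eta>0$ there is $a_0>0$ such that, if $a,\delta\le a_0$ and $na\ge e^{(2\Delta+\eta)/\delta}$, then*

$$\sup_x\mathbf E_x e^{2F(X_n)/\delta}\le e^{\eta/\delta},\qquad\text{and so}\qquad \sup_x\mathbf P_x(X_n\in F_\varepsilon)\le e^{-(2\varepsilon-\eta)/\delta}\quad\text{for all }\varepsilon>0. \tag{3.1}$$

*(c) If $\Delta>0$, there are $y\in T^d$ and $\varepsilon>0$ such that, for every $\eta>0$,*

$$\mathbf P_y\big(X_n\in F_\varepsilon\ \text{ for all } n\le a^{-1}e^{(2\Delta-\eta)/\delta}\big)\longrightarrow1 .$$

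The number $a_0$ comes from a compactness argument and is not explicit.

Part (b) gives both bounds conjectured by Veretennikov and Zhizhina. Take $\eta=\min(\varepsilon,1)$ and $c=\min(\varepsilon,1/2,(2\Delta+1)^{-1})$. Then for $a,\delta\le a_0$ and all $n$,

$$\sup_x\mathbf P_x(X_n\in F_\varepsilon)\le c^{-1}\Big(e^{-c/\delta}+\exp\big(-c\,na\,e^{-1/(c\delta)}\big)\Big). \tag{3.2}$$

Indeed, either (3.1) applies, or $na\le e^{1/(c\delta)}$ and the right side is at least $c^{-1}e^{-c}>1$. Their other bound follows as $n\to\infty$.

The next statement shows that $(A_1)$ cannot be dropped.

**Theorem 2** *Let $a_k\to0$ and $\delta_k/a_k\to0$. There is a Lipschitz function $F$ on $T^1$, with $\min F=0$ and only four critical points, such that $\pi_{a_k,\delta_k}(F_{1/40})\to1$ for every choice of the subgradient $f$. This function satisfies $(A_2)$.*

**Remark.** In the original regime $\delta\ge C|\ln a|^{-1}$, with $C$ large, a standard argument gives (3.2), with some $c>0$, for every $F\in C^2$. Let $dY=-f(Y)dt+\sqrt\delta\,dB$. Its invariant law $\mu\propto e^{-2F/\delta}dx$ satisfies $\mu(F_\varepsilon)=O(e^{-\varepsilon/\delta})$. By Girsanov's formula, the entropy of the law of $Y_1$ relative to $\mu$ is $O(1/\delta)$. By the perturbation lemma of Holley and Stroock (1987), it then decays at a rate at least $e^{-C_1/\delta}$. So it is below $e^{-1/\delta}$ at a time $T=na$ of order $e^{2C_1/\delta}$. Girsanov's formula also bounds the entropy of $X_n$ relative to $Y_T$ by $O(aT)$, which is exponentially small if $C>2C_1$. It remains to apply Pinsker's inequality and to note that $\sup_x\mathbf P_x(X_n\in F_\varepsilon)$ does not increase with $n$.

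## 4 Proof of Theorem 1

Throughout, $a,\delta\le1/2$, and $o(1)$ refers to the limit $a,\delta\to0$. We often pass to sequences $(a_k,\delta_k)$ and omit the index. We write $P$ for the transition operator of (1.1), $\nu(g)=\int g\,d\nu$, and

$$e_\varphi=\exp(\varphi/\delta),\qquad m=\lfloor 1/a\rfloor .$$

For a fixed level $c\ge0$ put

$$\kappa=\mathbf 1(F<c),\qquad Q=(1-a\kappa)P .$$

Thus $Q$ describes the chain killed with probability $a$ at each step made from $\{F<c\}$. If $c=0$, then $Q=P$.

**1. One step of the chain.** Let $\varphi\in C^\infty(T^d)$ and $H_\varphi=\frac12|\nabla\varphi|^2-\langle f,\nabla\varphi\rangle$. Uniformly on $T^d$,

$$Qe_\varphi=e_\varphi\exp\Big\{\frac a\delta\big(H_\varphi+o(1)\big)\Big\}. \tag{4.1}$$

To see this, put $y=x-af(x)$, $p=\nabla\varphi(y)$ and $\xi=\sqrt{a\delta}\,W_0$. Then

$$\varphi(y)-\varphi(x)=-a\langle f(x),\nabla\varphi(x)\rangle+O(a^2),\qquad p=\nabla\varphi(x)+O(a),$$

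and $|\varphi(y+\xi)-\varphi(y)-\langle p,\xi\rangle|\le C|\xi|^2$. A Gaussian integration gives

$$\mathbf E\exp\frac{\langle p,\xi\rangle\pm C|\xi|^2}{\delta}=(1\mp2Ca)^{-d/2}\exp\frac{a|p|^2}{2\delta(1\mp2Ca)} .$$

The prefactor and the factor $1-a\kappa$ are both $\exp\{(a/\delta)O(\delta)\}$, which proves (4.1).

Consequently, for any fixed $b>0$ and small $a,\delta$,

$$|Qe_\varphi-e_\varphi|\le a\,e^{o(1)/\delta}e_\varphi\ \text{ everywhere},\qquad \pm(Qe_\varphi-e_\varphi)\ge\frac{ab}4\,e_\varphi\ \text{ where }\pm H_\varphi\ge b. \tag{4.2}$$

Only the boundedness of $f$ was used in this step.

**2. The chain rule.** *If $\gamma$ is absolutely continuous, then for almost every $t$,*

$$(F\circ\gamma)'(t)=\langle v,\dot\gamma(t)\rangle\quad\text{for all }v\in\partial F(\gamma(t)). \tag{4.3}$$

Let $E_{ij}$ be the set of $t$ such that the supremum in $(A_1)$, with $x=\gamma(t)$, is at most $|y-x|/i$ whenever $|y-x|\le1/j$. For each $i$ these sets cover the time interval. Each $E_{ij}$ has at most countably many isolated points.

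Take $t$ at which $\gamma$ and $F\circ\gamma$ are differentiable, and which is not an isolated point of any $E_{ij}$. For each $i$ there are $j$ and points $t_n\in E_{ij}\setminus\{t\}$ with $t_n\to t$. Apply the bound defining $E_{ij}$ with $x=\gamma(t_n)$ and $y=\gamma(t)$, and divide by $|t-t_n|$. In the limit, the two sides of (4.3) differ by at most $|\dot\gamma(t)|/i$. Since $i$ is arbitrary, (4.3) follows.

**3. A unit interval of time.** *Let $1<\beta<2$, let $O$ be a union of connected components of a set $\{F<l'\}$, and let $\varphi=\beta(F-l')\mathbf 1_O+\mathrm{const}$. Then, uniformly on $T^d$,*

$$\max_{0\le j\le m}P^je_\varphi\le e^{o(1)/\delta}e_\varphi . \tag{4.4}$$

*If $Z\subset O$ is compact and contains no critical point, then for small $a,\delta$,*

$$P^me_\varphi\le\tfrac12 e_\varphi\quad\text{on }Z. \tag{4.5}$$

The function $\varphi$ is Lipschitz, since $F=l'$ on the boundary of $O$. It suffices to consider sequences of starting points $x_k\to x$ and of times $j_k\le m_k$ with $j_ka_k\to t\in[0,1]$.

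For $w\in C([0,1];R^d)$ with $w(0)=0$, define $x^k_n(w)\in R^d$ by

$$x^k_{n+1}=x^k_n-a_kf(x^k_n)+w((n+1)a_k)-w(na_k),\qquad x_0^k=x_k .$$

The chain (1.1) is obtained with $w=\sqrt{\delta_k}B$, where $B$ is a Wiener process.

Suppose that $w_k\to w$ uniformly. Along a subsequence, the bounded functions $r\mapsto f(x^k_{\lfloor r/a_k\rfloor}(w_k))$ converge weakly in $L^2$ to some $v$. The paths $x^k_{\lfloor r/a_k\rfloor}(w_k)$ then converge uniformly to a path $\gamma$, and

$$\gamma(r)=x-\int_0^rv(r')\,dr'+w(r),\qquad v(r)\in\partial F(\gamma(r))\ \text{ a.e.} \tag{4.6}$$

The inclusion follows from Mazur's lemma, because $\partial F$ is bounded, has convex values and has a closed graph. Thus

$$\limsup_k\varphi(x^k_{j_k}(w_k))\le\Psi(w),$$

where $\Psi(w)$ is the supremum of $\varphi(\gamma(t))$ over all solutions of (4.6).

Let $J(w)=\frac12\int_0^1|\dot w|^2$, and fix $M,\theta>0$. Each point $w$ of the compact set $\{J\le M\}$ is the centre of a ball on whose closure $J\ge J(w)-\theta$ and, for all large $k$, $\varphi(x^k_{j_k}(\cdot))\le\Psi(w)+\theta$. Choose a finite subcover. Apply Schilder's upper bound (Dembo and Zeitouni, 1998, Theorem 5.2.3) to the closed balls and to the complement of the union of the open ones. Letting $M\to\infty$ and $\theta\to0$ gives

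$$\limsup_k\ \delta_k\ln P^{j_k}e_\varphi(x_k)\le\sup_w\,(\Psi(w)-J(w)). \tag{4.7}$$

If $J(w)<\infty$, any solution of (4.6) is absolutely continuous, and $\dot w=\dot\gamma+v$. By (4.3), $(\varphi\circ\gamma)'=\beta\langle v,\dot\gamma\rangle\mathbf 1_O(\gamma)$ almost everywhere. Also,

$$\beta\langle v,\dot\gamma\rangle-\tfrac12|\dot\gamma+v|^2\le-\tfrac{2-\beta}2\big(|v|^2+|\dot\gamma|^2\big).$$

Therefore

$$\varphi(\gamma(t))-J(w)\le\varphi(x)-\frac{2-\beta}2\int_0^t\mathbf 1_O(\gamma)\big(|v|^2+|\dot\gamma|^2\big)dr .$$

Together with (4.7), this proves (4.4).

For (4.5), choose $r_0>0$ such that the closed $r_0$-neighbourhood of $Z$ lies in $O$, and all subgradients there have norm at least $r_0$. Let $x\in Z$ and $t=1$. Either $\gamma$ stays within distance $r_0$ of $x$, or it covers the distance $r_0$ inside this neighbourhood. In both cases the last integral is at least $r_0^2$, and (4.5) follows.

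**4. Two families of measures.** In the *stationary case* we take $c=0$ and $\nu=\pi$. In the *killed case* we take $c>0$ and

$$\nu=\nu_z=a\sum_{n\ge0}Q^n(z,\cdot).$$

We first check that $\nu_z(1)\le e^{C/\delta}$, uniformly in $z$. Choose a small cube inside $\{F<c\}$. A sum of suitable functions of one coordinate gives a smooth $\varphi\ge0$ whose critical points all lie in this cube. After multiplying $\varphi$ by a large constant, we have $H_\varphi\ge4$ outside $\{F<c\}$. By (4.2),

$$Qe_\varphi-e_\varphi\ge a-a\,e^{C/\delta}\kappa .$$

For the partial sum $\nu'=a\sum_{n<N}Q^n(z,\cdot)$, telescoping gives $\nu'(Qe_\varphi-e_\varphi)\le a\sup e_\varphi$ and $\nu'(\kappa)=1-Q^N1(z)\le1$. Hence $\nu'(1)\le\sup e_\varphi+e^{C/\delta}$, as required.

It follows that $\nu_z(\kappa)=1$. For bounded Borel $g$ and $j\ge1$,

$$\nu(g-Q^jg)=\begin{cases}0&\text{in the stationary case},\\ a\sum_{i<j}Q^ig(z)&\text{in the killed case.}\end{cases} \tag{4.8}$$

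In both cases $1\le\nu(1)\le e^{C/\delta}$. Every sequence of probability measures on a compact metric space has a subsequence satisfying a large deviation principle (Dembo and Zeitouni, 1998, Lemma 4.1.23). Normalize $\nu$, and apply this fact together with Varadhan's lemma. Then any sequence $(a_k,\delta_k,z_k)$ with $a_k,\delta_k\to0$ has a subsequence along which $z_k$ converges to a point $z_*$ and

$$\liminf\delta\ln\int_Ge_\varphi\,d\nu\ge\sup_G(\varphi-V),\qquad \limsup\delta\ln\int_Ze_\varphi\,d\nu\le\sup_Z(\varphi-V) \tag{4.9}$$

for all continuous $\varphi$, open $G$ and closed $Z$. Here $V$ is lower semicontinuous, bounded below and not identically $+\infty$. In steps 5 and 6 we fix such a subsequence and put

$$U=V-2F.$$

**5. The slope of $V$.** *The function $V$ is $2L$-Lipschitz; this does not require $(A_1)$ or $(A_2)$. Under $(A_1)$,*

$$S_V\le2S_F\quad\text{everywhere}. \tag{4.10}$$

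Suppose that $\varphi$ is smooth near $y$ and that $\varphi-V$ has a finite local maximum at $y$. We claim that $p=\nabla\varphi(y)$ satisfies

$$\tfrac12|p|^2\le\langle v,p\rangle\quad\text{for some }v\in\partial F(y). \tag{4.11}$$

Subtract $|\cdot-y|^2$ from $\varphi$, and glue the result to a large negative constant away from $y$. So we may assume that $\varphi\in C^\infty(T^d)$ and that $y$ is the only global maximum point of $\varphi-V$. If (4.11) fails, the closed graph property gives $H_\varphi\ge b>0$ on an open neighbourhood $G$ of $y$. By (4.2) and (4.9),

$$\nu(Qe_\varphi-e_\varphi)\ge\frac{ab}4\int_Ge_\varphi\,d\nu-a\,e^{o(1)/\delta}\int_{T^d\setminus G}e_\varphi\,d\nu>0$$

for large $k$. This contradicts (4.8) and proves the claim.

Now fix $x$ and $\mu>2L$. The function $V(y)+\mu|y-x|$ attains a finite minimum on $R^d$. At a minimum point $y\ne x$, (4.11) would give $\mu^2/2\le L\mu$. So the minimum is attained at $x$. As $x$ and $\mu$ are arbitrary, $V$ is finite and $2L$-Lipschitz.

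Next let $\mu>2S_F(x)$. By $(A_1)$ and the definition of $S_F$, there is $r>0$ such that

$$\langle v,y-x\rangle>-\tfrac\mu2|y-x|\qquad\text{for }0<|y-x|\le r,\ v\in\partial F(y). \tag{4.12}$$

Minimize $V(y)+\mu|y-x|+(2L/r)|y-x|^2$ over $|y-x|\le r$. On the boundary this function exceeds $V(x)$, so the minimum is interior. At a minimum point $y\ne x$, (4.11) holds with $p=-\mu'(y-x)/|y-x|$ for some $\mu'\ge\mu$. With (4.12) this gives $\mu'^2/2<\mu'\mu/2$, which is impossible. So the minimum is attained at $x$, whence $S_V(x)\le\mu$. This proves (4.10).

For a Lipschitz function $G$ and a Lipschitz curve $\gamma$, we have $|(G\circ\gamma)'|\le S_G(\gamma)|\dot\gamma|$ almost everywhere. Applying this to $V$ and to $F$ gives $|U(x)-U(y)|\le4\rho(x,y)$. By $(A_2)$, *the set $U(K_0)$ is finite.*

**6. The balance of fluxes.** *Let $s$ be a value of $U$ that does not belong to $U(K_0)$, and put $F^*=\min\{F(x):U(x)=s\}$. In the stationary case no such $s$ exists. In the killed case,*

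$$s\ge-2F^*,\qquad\text{and}\qquad s\ge-2F(z_*)\ \text{ if }\ U(z_*)>s. \tag{4.13}$$

We begin by finding points $y_j$ such that

$$F(y_j)<F^*,\qquad U(y_j)>s,\qquad U(y_j)\to s. \tag{4.14}$$

Choose $s_1<s$ with $[s_1,s]\cap U(K_0)=\emptyset$, and then $M$ with $M(s-s_1)>\max F$. Let $x^*$ minimize $F-MU$ over the compact set $\{s_1\le U\le s\}$. Comparison with a point of $\{U=s\}$ shows that $U(x^*)>s_1$.

Since $x^*\notin K_0$, we have $S:=S_F(x^*)>0$. Take $y_j\to x^*$ with

$$F(y_j)-F(x^*)=-(S+o(1))|y_j-x^*| .$$

By (4.10), $U(y_j)-U(x^*)\ge-o(|y_j-x^*|)$. So, for large $j$, the value of $F-MU$ at $y_j$ is smaller than at $x^*$, while $U(y_j)>s_1$. This forces $U(y_j)>s$. By continuity $U(x^*)=s$, and then $F(x^*)=F^*$ by minimality. This proves (4.14).

Next we construct a test function. By $(A_2)$, some interval $[F^*-\theta_0,F^*)$ with $\theta_0>0$ contains no critical value. The compact set $\{U\ge s,\ F\le F^*-\theta_0\}$ does not meet $\{U=s\}$. Hence, for all small $\theta>0$, we have $U>s+2\theta$ on this set.

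Fix such a $\theta$. Choose a point $y=y_j$ with $U(y)<s+\theta$, a number $\beta\in(1,2)$ with $(2-\beta)\max F<\theta$, and levels $l,l'$ with $F(y)<l<l'<F^*$. Since $U\ne s$ on $\{F<F^*\}$, the set

$$O=\{U>s,\ F<l'\}$$

is a union of components of $\{F<l'\}$. Put $\varphi=\beta(F-l)$ on $O$ and $\varphi=\beta(l'-l)$ elsewhere. Step 3 applies to $\varphi$. Let

$$D=\{\varphi<0\}=\{U>s,\ F<l\}.$$

Then $y\in D$ and $\bar D\subset O$. On $\bar D$,

$$\varphi-V=-2l-U+(2-\beta)(l-F),$$

and the last term lies in $[0,\theta]$. Evaluating at $y$ gives

$$\omega:=\max_{\bar D}(\varphi-V)\ge-2l-s-\theta. \tag{4.15}$$

Every maximum point therefore satisfies $s<U\le s+2\theta$. So it has $F^*-\theta_0<F<F^*$, and it is not critical. Choose an open neighbourhood $G$ of the set of maximum points, such that $\bar G\subset O$ and $\bar G$ contains no critical point.

Take $g=\min(1,e_\varphi)$. Outside $D$ we have $Q^mg\le1=g$, and on $D$ we have $Q^mg-g\le P^me_\varphi-e_\varphi$. By (4.4), (4.5) and (4.9),

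$$\nu(g-Q^mg)\ge\frac12\int_{D\cap G}e_\varphi\,d\nu-e^{o(1)/\delta}\int_{\bar D\setminus G}e_\varphi\,d\nu\ge e^{(\omega-o(1))/\delta}.$$

Here we used that the supremum of the continuous function $\varphi-V$ equals $\omega$ on the open set $D\cap G$, and is smaller than $\omega$ on the compact set $\bar D\setminus G$.

In the stationary case this contradicts (4.8). In the killed case, (4.8) and (4.4) bound the left side by $\min(1,e^{(\varphi(z_*)+o(1))/\delta})$. Hence

$$\omega\le\min(0,\varphi(z_*)).$$

With (4.15), the bound $\omega\le0$ gives $s\ge-2F^*-\theta$. Letting $\theta\to0$ proves the first inequality in (4.13).

Now let $U(z_*)>s$. If $F(z_*)\ge F^*$, the second inequality follows from the first. Otherwise we may choose $l>F(z_*)$ in the construction. Then $z_*\in D$ and $\varphi(z_*)\le2(F(z_*)-l)+\theta$. So (4.15) gives $s\ge-2F(z_*)-2\theta$, and (4.13) is proved.

**7. Proof of (a).** In the stationary case, step 6 shows that the continuous function $U$ takes only finitely many values. So it is constant. Since $\min V=0=\min F$, we get $V=2F$. This holds for every subsequential limit, which proves the large deviation principle.

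For $0<\varepsilon<\max F$, the infimum of $F$ equals $\varepsilon$ both on $F_\varepsilon$ and on the open set $\{F>\varepsilon\}$. This gives the second assertion of (a).

**8. Estimates for the killed chain.** Fix $c>0$. Let $\Phi_c(y)$ be the infimum of $\max F\circ\gamma$ over paths from $y$ to $\{F<c\}$. This function is Lipschitz, $F\le\Phi_c\le F+\Delta$, and $\Phi_c=F$ on $\{F<c\}$. We claim that, uniformly in $z$,

$$\nu_z(1)\le e^{(2\Delta+o(1))/\delta},\qquad \nu_z(e_{2F})\le e^{(2\Phi_c(z)+o(1))/\delta}. \tag{4.16}$$

By (4.9), it suffices to show that every subsequential limit satisfies

$$U(y)\ge-2\Phi_c(y)\quad\text{and}\quad U(y)\ge-2\Phi_c(z_*)\qquad\text{for all }y.$$

Indeed, these inequalities give $V\ge-2\Delta$ and $2F-V\le2\Phi_c(z_*)$.

Since $\nu(\kappa)=1$, we have $V\ge0$ on the open set $\{F<c\}$. Suppose that $U(y)<-2b$ for some $b>\Phi_c(y)$. Join $y$ to a point $y'\in\{F<c\}$ by a path on which $F\le b$. Then $U(y')\ge-2F(y')\ge-2b$. So on this path $U$ takes some value $s<-2b$ outside the finite set $U(K_0)$. For this value $F^*\le b$, which contradicts (4.13). The first inequality is proved.

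In particular, $U(z_*)\ge-2\Phi_c(z_*)$. If $\min U<-2\Phi_c(z_*)$, then $U$ takes a value $s<-2\Phi_c(z_*)$ outside $U(K_0)$. We then have $U(z_*)>s$ and $s<-2F(z_*)$, again contrary to (4.13). This proves (4.16).

We deduce that, for any $\eta>0$ and small $a,\delta$, there is a Borel function $h$ with

$$Qh\le h,\qquad e_{2F}\le h\le e^{\eta/\delta}e_{2\Phi_c}. \tag{4.17}$$

Take a smooth $\varphi$ with $2F\le\varphi\le2F+\eta/2$, and set

$$h=e_\varphi+\sum_{n\ge0}Q^n(Qe_\varphi-e_\varphi)^+ .$$

Then $Qh-h=(Qe_\varphi-e_\varphi)-(Qe_\varphi-e_\varphi)^+\le0$. By (4.2), the series at the point $z$ is at most $e^{o(1)/\delta}\nu_z(e_\varphi)$. So (4.16) gives the upper bound in (4.17).

**9. Proof of (b).** For $c\ge0$ put

$$g_c=e_{2\min(F,c)},\qquad M(c,n)=\sup_xP^ng_c(x).$$

The number $M(c,n)$ is at least 1 and does not increase with $n$. Also $M(0,n)=1$, and

$$M(c',n)\le e^{2(c'-c)/\delta}M(c,n)\qquad\text{for }c\le c'. \tag{4.18}$$

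Fix $\eta>0$ and let $N=\lceil a^{-1}e^{(2\Delta+\eta)/\delta}\rceil$. We claim that, *if $0<c<c'$ and $[c,c']$ contains no critical value, then for small $a,\delta$ and all $n$,*

$$M(c',n+N)\le e^{3\eta/\delta}M(c,n). \tag{4.19}$$

First, $\Phi_c=F$ on $\{F\le c'\}$. Indeed, let $F(z)\le c'$ and $\theta>0$. The component of $\{F<F(z)+\theta\}$ containing $z$ is path connected, and $F$ attains its infimum over this component at a local minimum point. The infimum is a critical value not exceeding $c'$, so it is less than $c$. Hence $\Phi_c(z)\le F(z)+\theta$.

Take $h$ from (4.17), and put $\tilde h=\min(h,e^{2c'/\delta})$. Then

$$Q\tilde h\le\tilde h,\qquad g_{c'}\le\tilde h\le e^{\eta/\delta}e_{2F}.$$

The sequence $Q^j\tilde h(z)$ is nonincreasing, and its sum is $\nu_z(\tilde h)/a$. By (4.16), for $F(z)<c$ and $j\ge1$,

$$Q^jg_{c'}(z)\le\min\Big(\tilde h(z),\frac{\nu_z(\tilde h)}{aj}\Big)\le e^{2\eta/\delta}g_c(z)\min\Big(1,\frac1{aj}\Big). \tag{4.20}$$

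In the same way $Q^j1(z)\le\nu_z(1)/(aj)$ for all $z$. Hence $Q^{j_0}1\le1/2$ for $j_0=\lceil2a^{-1}e^{(2\Delta+\eta/2)/\delta}\rceil$. Since $N/j_0\ge e^{\eta/(2\delta)}/3$, for small $\delta$ we get

$$Q^Ng_{c'}\le e^{2c'/\delta}2^{-\lfloor N/j_0\rfloor}\le1 .$$

Now use the identity

$$P^N=Q^N+\sum_{j=1}^NP^{N-j}(P-Q)Q^{j-1}.$$

On nonnegative functions, $P-Q=a\kappa P\le2a\kappa Q$. With (4.20) this yields

$$P^{n+N}g_{c'}\le1+2a\sum_{j=1}^NP^{n+N-j}\big(\kappa\,Q^jg_{c'}\big)\le1+2e^{2\eta/\delta}M(c,n)\sum_{j=1}^N\min(a,1/j).$$

The last sum is at most $2+\ln(aN)=O(1/\delta)$. This proves (4.19).

The critical values divide $[0,\max F]$ into $q$ intervals, where $q$ depends only on $F$. In each of them choose a closed subinterval free of critical values, so that the omitted parts have total length at most $\eta$. Apply (4.19) on the chosen subintervals and (4.18) on the omitted parts, in increasing order. We obtain

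$$M(\max F,\,qN)\le e^{(3q+2)\eta/\delta}.$$

Moreover, $qN\le a^{-1}e^{(2\Delta+2\eta)/\delta}$ for small $\delta$. Since $\eta$ is arbitrary and $M$ is monotone in $n$, the first bound in (3.1) follows. The second is Markov's inequality.

**10. Proof of (c).** Choose $y$ with $\Phi(y)-F(y)=\Delta$, and let $G$ be the component of $\{F<\Phi(y)\}$ containing $y$. By the definition of $\Phi$, the set $G$ contains no zero of $F$. On its boundary $F=\Phi(y)>0$. Hence $\varepsilon:=\min_{\bar G}F>0$.

We may assume that $\eta<2\Delta$. Put $\theta=\eta/6$ and $c=F(y)+\theta$, and take $h$ from (4.17) with $\theta$ in place of $\eta$. Then

$$Ph-h\le(P-Q)h\le2a\kappa h\le2a\,e^{(2c+\theta)/\delta}.$$

Let $\tau$ be the first time at which $F(X_n)\ge\Phi(y)-\theta$. Optional stopping and the bound $h\ge e_{2F}$ give

$$\mathbf P_y(\tau\le n)\le e^{-2(\Phi(y)-\theta)/\delta}\,\mathbf E_yh(X_{\tau\wedge n})\le(1+2an)\,e^{-(2\Delta-5\theta)/\delta}.$$

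For $n=\lfloor a^{-1}e^{(2\Delta-\eta)/\delta}\rfloor$ this tends to zero.

Before time $\tau$, the chain can leave $G$ only by a step of length at least $\theta/L$. For small $a$, such a step has probability at most $2d\,e^{-b/(a\delta)}$, with some $b>0$. Since $a^{-1}e^{2\Delta/\delta}e^{-b/(a\delta)}\to0$, the chain stays in $G\subset F_\varepsilon$ up to time $n$ with probability tending to one. Theorem 1 is proved. $\diamond$

## 5 Proof of Theorem 2

**1. The function.** Put $\lambda_k=\sqrt{a_k/\delta_k}$ and $\sigma_k=\sqrt{a_k\delta_k}=a_k/\lambda_k$, so that $\lambda_k\to\infty$. For each integer $j\ge0$, only finitely many $k$ satisfy $j\le\lambda_k<j+1$. Choose a positive integer $n_j$ such that $1/n_j\le\sigma_k/2$ for all these $k$. Define the open set

$$E=\bigcup_{j\ge0}\ \bigcup_{i\in Z}\Big(\frac i{n_j},\ \frac{i+2^{-j}/40}{n_j}\Big).$$

Its Lebesgue measure in $[0,1]$ is at most $1/20$. For every interval $I$ of length $\sigma_k$,

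$$|E\cap I|\ge2^{-\lambda_k}\sigma_k/80. \tag{5.1}$$

Identify $T^1$ with $[-1/2,1/2]$. Let $F$ be even, with $F(0)=0$ and

$$F'=2-\mathbf 1_E\ \text{ a.e. on }(0,1/5),\qquad F'=-1\ \text{ on }(1/5,1/2).$$

Then $L=2$ and $F(1/2)\ge2/5-1/20-3/10=1/20$. So $0$ is the only global minimum, and $F\ge1/40$ for $|x|\ge1/40$. The critical points are $0$, $\pm1/5$ and $1/2$, and $K_0=\{0,1/2\}$. Thus $(A_2)$ holds. Any subgradient $f$ equals $1$ on $E\cap(0,1/5)$.

Let $V\ge0$ be a subsequential rate function of the stationary laws, as in (4.9). By step 5 of Section 4, it is $4$-Lipschitz.

**2. The chain climbs by stepping on $E$.** Fix a small $\theta>0$. Start from a point of $(\theta,2\theta)$ and make $n=\lfloor(1/5-4\theta)/a\rfloor$ steps. Require each step, made from a point $x$, to land in $E\cap(x+a,x+a+\sigma)$. Since $\sigma=o(a)$, for large $k$ such a trajectory stays in $(0,1/5)$ and ends in $[1/5-4\theta,1/5]$.

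By (5.1), the conditional probability of each step is at least

$$\frac{2^{-\lambda}}{80\sqrt{2\pi}}\exp\Big\{-\frac{((1+f(x))a+\sigma)^2}{2\sigma^2}\Big\}=\exp\Big\{-\Big(\frac{(1+f(x))^2}2+o(1)\Big)\frac a\delta\Big\}.$$

We have $f(x)=1$ at every step except possibly the first. Hence, by stationarity,

$$\pi([1/5-4\theta,1/5])\ge\pi((\theta,2\theta))\,e^{-(2/5+o(1))/\delta}.$$

Use (4.9) and let $\theta\to0$. This gives

$$V(1/5)\le V(0)+2/5. \tag{5.2}$$

**3. The other well is harder to leave.** Let $1<\beta<2$. Take a smooth function $\varphi$ such that

- $\varphi>0$ for $|x|<1/5$;
- $\varphi=\beta(1/5+\theta-|x|)$ for $1/5\le|x|\le1/2-\theta$;
- $\varphi\le-\beta(3/10-2\theta)$ for $|x|\ge1/2-\theta$.

For $1/5+\theta<|x|\le1/2-\theta$ we have $H_\varphi=\beta^2/2-\beta<0$. Put $g=\min(1,e_\varphi)$. Then $Pg\le g$ where $\varphi\ge0$, and $Pg-g\le Pe_\varphi-e_\varphi$ elsewhere. By (4.2), for some $b>0$,

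$$0=\pi(Pg-g)\le-ab\,e^{-\beta\theta/\delta}\,\pi\big((1/5+\theta,1/5+2\theta)\big)+a\,e^{(-\beta(3/10-2\theta)+o(1))/\delta}.$$

So $V\ge\beta(3/10-3\theta)$ on $(1/5+\theta,1/5+2\theta)$. Letting $\theta\to0$ and $\beta\to2$ gives $V(1/5)\ge3/5$.

Together with (5.2), this shows that $V(0)\ge1/5$. Hence $V\ge1/10$ on $[-1/40,1/40]$. This holds for every subsequential limit, so $\pi_{a_k,\delta_k}([-1/40,1/40])\to0$. The complement of this interval lies in $F_{1/40}$, and Theorem 2 follows. $\diamond$

## References

Azizian, W., Iutzeler, F., Malick, J., and Mertikopoulos, P. (2024). What is the long-run distribution of stochastic gradient descent? A large deviations analysis. arXiv:2406.09241.

Bianchi, P., Hachem, W., and Schechtman, S. (2022). Convergence of constant step stochastic gradient descent for non-smooth non-convex functions. *Set-Valued Var. Anal.*, **30**, 1117–1147.

Bolte, J., Daniilidis, A., and Lewis, A. (2009). Tame functions are semismooth. *Math. Program.*, **117**, 5–19.

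Bolte, J., Daniilidis, A., Lewis, A., and Shiota, M. (2007). Clarke subgradients of stratifiable functions. *SIAM J. Optim.*, **18**, 556–572.

Daniilidis, A. and Salas, D. (2022). A determination theorem in terms of the metric slope. *Proc. Amer. Math. Soc.*, **150**, 4325–4333.

Davis, D., Drusvyatskiy, D., Kakade, S., and Lee, J. D. (2020). Stochastic subgradient method converges on tame functions. *Found. Comput. Math.*, **20**, 119–154.

Dembo, A. and Zeitouni, O. (1998). *Large deviations techniques and applications*, 2nd edition. New York, Springer.

van den Dries, L. and Miller, C. (1996). Geometric categories and o-minimal structures. *Duke Math. J.*, **84**, 497–540.

Dupuis, P., Ellis, R. S., and Weiss, A. (1991). Large deviations for Markov processes with discontinuous statistics, I: general upper bounds. *Ann. Probab.*, **19**, 1280–1297.

Feng, J. and Kurtz, T. G. (2006). *Large deviations for stochastic processes*. Providence, R.I., AMS.

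Freidlin, M. I. and Wentzell, A. D. (1991). *Random perturbations of dynamical systems*, 2nd edition. New York, Springer.

Gelfand, S. B. and Mitter, S. K. (1991). Recursive stochastic algorithms for global optimization in $R^d$. *SIAM J. Control Optim.*, **29**, 999–1018.

Hajek, B. (1988). Cooling schedules for optimal annealing. *Math. Oper. Res.*, **13**, 311–329.

Holley, R. and Stroock, D. (1987). Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.*, **46**, 1159–1194.

Kushner, H. J. (1987). Asymptotic global behavior for stochastic approximation and diffusions with slowly decreasing noise effects: global minimization via Monte Carlo. *SIAM J. Appl. Math.*, **47**, 169–185.

Mifflin, R. (1977). Semismooth and semiconvex functions in constrained optimization. *SIAM J. Control Optim.*, **15**, 959–972.

Naldi, E., Rando, M., Rosasco, L., and Villa, S. (2026). Langevin for nonconvex optimization: exact, inexact and zeroth-order. arXiv:2607.22353.

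Puhalskii, A. A. (2020). Large deviation limits of invariant measures. arXiv:2006.16456.

Raginsky, M., Rakhlin, A., and Telgarsky, M. (2017). Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. *Proc. Mach. Learn. Res.*, **65**, 1674–1703.

Ruszczyński, A. (2020). Convergence of a stochastic subgradient method with averaging for nonsmooth nonconvex constrained optimization. *Optim. Lett.*, **14**, 1615–1625.

Veretennikov, A. Yu. and Zhizhina, E. A. (2004). On stochastic algorithms for the global optimization problem on a torus.

Whitney, H. (1935). A function not constant on a connected set of critical points. *Duke Math. J.*, **1**, 514–517.
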